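# RATE OF CONVERGENCE OF PREDICTIVE MEASURES AND RECTIFIABILITY OF THE PRIOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an exchangeable sequence with values in a finite set, with predictive measures $a_n$ and directing random measure $\mu$, and suppose that $\mu$ a.s. charges every point. Let $\rho_n$ be the bounded Lipschitz distance between the law of $a_n$ and the prior $\mathcal L(\mu)$. Call the prior *rectifiable* if it is a countable mixture of laws having densities on $C^1$ manifolds, of any dimensions. It is proved that

$$\sum_n \frac{\rho_n}{\sqrt n}<\infty\quad\Longrightarrow\quad \mathcal L(\mu)\text{ is rectifiable}\quad\Longrightarrow\quad \sqrt n\,\rho_n\to0 .$$

The series condition is sharp. For instance, a non-rectifiable prior can have $\rho_n=\mathrm O\big(1/(\sqrt n\,\log n)\big)$. If $\rho_n=\mathrm O(n^{-(1+\gamma)/2})$ with $\gamma\in(0,1]$, the manifolds can be taken of class $C^{1,\beta}$ for any $\beta<\gamma$.

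*2020 Mathematics Subject Classification.* 60G09, 60B10, 28A75, 62F15.

*Key words and phrases.* Exchangeability – Predictive measure – Rate of convergence – Rectifiable measure – Singular prior.

## 1. Introduction

Throughout, $X=(X_n:n\ge1)$ is an exchangeable sequence with values in $S=\{0,1,\dots,d\}$, where $d\ge1$. Three random probability measures come with $X$: the empirical and predictive measures

$$\mu_n=\frac1n\sum_{i=1}^n\delta_{X_i},\qquad a_n(\cdot)=P(X_{n+1}\in\cdot\mid X_1,\dots,X_n),$$

and their common a.s. limit $\mu$. We write $\mathcal L(\cdot)$ for laws and $\rho$ for the bounded Lipschitz metric. The law $\mathcal L(\mu)$ is the prior.

Berti, Pratelli and Rigo [3] estimate two sides of the triangle formed by $\mathcal L(\mu_n)$, $\mathcal L(a_n)$ and $\mathcal L(\mu)$. Under independence and bounded variation conditions on the prior, they obtain $\rho[\mathcal L(\mu_n),\mathcal L(\mu)]=\mathrm O(1/n)$. For a prior with a $\gamma$-Hölder density, they obtain $\rho[\mathcal L(\mu_n),\mathcal L(a_n)]=\mathrm O(n^{-(1+\gamma)/2})$. When $d=1$, the laws of $\mu_n$ and $\mu$ are also compared in [7], [9] and [12].

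This paper is about the third side,

$$\rho_n=\rho\big[\mathcal L(a_n),\,\mathcal L(\mu)\big].$$

One always has $\rho_n\le n^{-1/2}$. However, the third side can be much shorter than the other two. For a prior carried by the Hardy–Weinberg curve, the two distances of [3] can have exact order $n^{-1/2}$ while $\rho_n=\mathrm O(1/n)$; see Example 8. So a density on the simplex is not needed for a fast rate, and one may ask what is needed. *If $\mathcal L(a_n)$ approaches the prior faster than $n^{-1/2}$, what must the prior look like?*

The answer is, roughly, that it must be built from parametric models. Say that the prior is *rectifiable* if it is a countable mixture of laws, each having a density with respect to surface measure on a $C^1$ manifold of some dimension $k\in\{0,\dots,d\}$. Assume $\mu\{j\}>0$ a.s. for all $j\in S$. Our results (Theorems 7 and 9) are the following.

* If the prior is rectifiable, then $\sqrt n\,\rho_n\to0$.
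* If $\sum_n\rho_n/\sqrt n<\infty$, the prior is rectifiable.
* If $\rho_n=\mathrm O(n^{-(1+\gamma)/2})$ with $\gamma\in(0,1]$, the manifolds can be taken of class $C^{1,\beta}$ for any $\beta\in(0,\gamma)$.
* For every regularly decreasing sequence $(u_n)$ with $\sum_nu_n/n=\infty$, some prior with no rectifiable part has $\rho_n=\mathrm O(u_n/\sqrt n)$.

Thus the bound $\rho_n=\mathrm O\big(n^{-1/2}(\log n)^{-c}\big)$ forces rectifiability if and only if $c>1$. No density, dimension or doubling property of the prior is assumed. That the dimensions are integers is part of the conclusion.

The closest earlier work we know concerns observations with Gaussian noise. Beyler and Bach [4] bound the quadratic Wasserstein distance between the prior and the law of the posterior mean, for regular densities on linear subspaces and for separated mixtures of these. The same distance appears in constrained denoising [10]. Wu and Verdú [14] study the mean square error of the posterior mean for discrete, absolutely continuous and self-similar priors. These results do not recover the geometry of a general prior from a distance between laws, and we know of no earlier result that does. Theorem 5 gives one for the Gaussian model as well.

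The proof follows a scheme that is classical in geometric measure theory [1], [13]: blow up, classify the limits, and improve flatness from one scale to the next. It ends with the rectifiability criteria of [2] and [6]. The specific difficulty is that the law of the posterior mean depends nonlinearly on the prior, so that a very small mass far from a plane may dominate the posterior. Lemma 3 deals with this.

## 2. Notation and basic assumptions

As in [3], let $I=\{x\in[0,1]^d:\sum_ix_i\le1\}$, $\mathcal G_n=\sigma(X_1,\dots,X_n)$, and

$$V=(\mu\{1\},\dots,\mu\{d\}),\qquad \overline X_n=(\mu_n\{1\},\dots,\mu_n\{d\}),\qquad W_n=E(V\mid\mathcal G_n).$$

Then $W_n=(a_n\{1\},\dots,a_n\{d\})$ a.s., and the prior is identified with $\pi=\mathcal L(V)$. The norm $|\cdot|$ is Euclidean. For finite measures of equal mass, the Wasserstein distance is $\mathcal W(\nu,\nu')=\sup|\nu(\phi)-\nu'(\phi)|$, the supremum being over 1-Lipschitz $\phi$. Since $I$ has diameter less than 2,

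$$\rho_n=\mathcal W\big(\mathcal L(W_n),\pi\big).$$

We often use that $E|V-W_n|^2\le E|V-\overline X_n|^2\le1/n$. Our basic assumption, with $I^\circ$ the interior of $I$, is

$$P(V\in I^\circ)=1.\tag{1}$$

Put $m=d+1$ and $N=m+1$. Balls $B(x,r)$ are closed, $B_r=B(0,r)$, and $\mathcal H^k$ is Hausdorff measure. A finite measure on a Euclidean space is *rectifiable* if it is a countable sum $\sum_if_i\,\mathcal H^{k_i}|_{M_i}$, where $f_i\ge0$ and $M_i$ is a $C^1$ submanifold of dimension $k_i\ge0$. It is *$C^{1,\beta}$-rectifiable* if the $M_i$ can be taken of class $C^{1,\beta}$. On the line, rectifiable means having no singular continuous part.

A measure is *$k$-flat* if it equals $c\,\mathcal H^k|_F$, with $c>0$ and $F$ an affine subspace of dimension $k\ge0$. It is *flat* if it is $k$-flat for some $k$. The orthogonal projection of $y$ on $F$ is denoted by $y_F$. For a difference $\tau$ of Radon measures on $\mathbb R^m$, define

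$$\|\tau\|_R=\sup\{|\tau(\phi)|:\ \phi\text{ is 1-Lipschitz and null outside }B_R\},$$

$$\|\tau\|^*_R=\sup\{|\tau(\phi)|:\ \phi\in C^2,\ \|\nabla^2\phi\|_{\rm op}\le1,\ \phi\text{ is null outside }B_R\}.$$

For $x$ in the support of $\nu$, let

$$\nu_{x,r}(A)=\frac{\nu(x+rA)}{\nu(B(x,r))}\qquad\text{and}\qquad\alpha_k(x,r)=\inf\{\|\nu_{x,r}-\lambda\|_1:\lambda\text{ is }k\text{-flat}\}.$$

Two known criteria are needed.

**(R1)** [2, Theorem I]. *Let $\nu$ be a finite measure on $\mathbb R^m$, $1\le k\le m$, and $A$ a Borel set such that*

$$\limsup_{r\to0}\frac{\nu(B(x,2r))}{\nu(B(x,r))}<\infty\quad\text{and}\quad\int_0^1\alpha_k(x,r)^2\,\frac{dr}r<\infty\qquad\text{for all }x\in A.$$

*Then $\nu|_A\ll\mathcal H^k$, and $\nu|_A$ is carried by countably many $C^1$ manifolds of dimension $k$.*

The statement in [2] uses open balls and Lipschitz images. This makes no difference, by the doubling condition and [11, Theorem 15.21].

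**(R2)** [6, Corollary 1.6]. *Let $1\le k<m$, $0<\beta\le1$, and $A\subset\mathbb R^m$ a Borel set with $\mathcal H^k(A)<\infty$. Suppose that, for $\mathcal H^k$-almost all $x\in A$,*

$$\inf_F\int_{A\cap B(x,r)}\operatorname{dist}(z,F)\,\mathcal H^k(dz)=\mathrm O(r^{k+1+\beta})\quad\text{as }r\to0,$$

*where $F$ ranges over affine $k$-planes. Then countably many $C^{1,\beta}$ manifolds of dimension $k$ cover $\mathcal H^k$-almost all of $A$.*

The letter $C$ denotes constants which may change from line to line. They depend only on $m$ and on the parameters indicated.

## 3. $\Phi_\sigma\nu$ versus $\nu$

In this section, the observation is $x+\sigma Z$, where $Z$ is standard normal in $\mathbb R^m$ and $x$ has a prior $\nu$. Since we blow up, $\nu$ may be any nonzero measure of polynomial growth. With $g_\sigma$ the density of $\sigma Z$, define

$$p(y)=\int g_\sigma(y-x)\,\nu(dx),\qquad T(y)=\frac1{p(y)}\int x\,g_\sigma(y-x)\,\nu(dx),\qquad \Phi_\sigma\nu(\phi)=\int\phi(T(y))\,p(y)\,dy.$$

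Thus $\Phi_\sigma\nu$ is the law of the posterior mean. Differentiation gives Tweedie's formula (see [8]),

$$\sigma^2\,\nabla\log p(y)=T(y)-y,\tag{2}$$

and shows that $\sigma^2\nabla T(y)$ is the posterior covariance matrix. In particular, $T$ is monotone.

**Lemma 1.** *Suppose $\nu(B_R)\le AR^N$ for all $R\ge1$. If $0<\sigma\le1\le R$, each of*

$$\int_{|y|>2R}1_{\{|T(y)|\le R\}}\,p(y)\,dy\qquad\text{and}\qquad\int_{|y|\le2R}\int_{|x|>4R}|x|\,g_\sigma(y-x)\,\nu(dx)\,dy$$

*is at most $CA\,e^{-R^2/(8\sigma^2)}$.*

*Proof.* For $|y|\ge1$, Jensen's inequality gives

$$e^{|T(y)-y|^2/(4\sigma^2)}\,p(y)\le C\sigma^{-m}\int e^{-|x-y|^2/(4\sigma^2)}\,\nu(dx)\le CA\,\sigma^{-m}|y|^N.$$

In the first integral $|T(y)-y|\ge|y|/2$. Hence $p(y)\le CA\,e^{-|y|^2/(20\sigma^2)}$ there, and it suffices to integrate. In the second, $|x-y|\ge|x|/2$, and it suffices to sum over the shells $2^iR<|x|\le2^{i+1}R$, $i\ge2$. □

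Let $\mathcal M$ be the set of measures such that $\nu(B_1)\ge1$ and $\nu(B_R)\le(2R)^N$ for all $R\ge1$. It is compact for vague convergence. If $(\nu_i,\sigma_i)\to(\nu,\sigma)$ in $\mathcal M\times(0,1]$, the corresponding $p$ and $T$ converge locally uniformly. By Lemma 1, then, $\Phi_{\sigma_i}\nu_i\to\Phi_\sigma\nu$ vaguely. Define

$$e(\nu,R)=\sup_{i\ge0}\ \min_{2^{-i-1}\le\sigma\le2^{-i}}\|\Phi_\sigma\nu-\nu\|_R .$$

Every interval $[s/4,s]$ with $0<s\le1$ contains some $\sigma$ such that $\|\Phi_\sigma\nu-\nu\|_R\le e(\nu,R)$.

We first identify the possible limits of blow-ups.

**Lemma 2.** *If $\nu_i\to\nu$ in $\mathcal M$ and $e(\nu_i,R)\to0$ for every $R$, then $\nu$ is flat.*

*Proof.* Take $R_i\to\infty$ such that $e(\nu_i,R_i)\to0$. By the continuity just noted, $\Phi_\sigma\nu=\nu$ along a sequence $\sigma\to0$.

Let $F$ be the affine hull of the support of $\nu$. If $F$ is a point, we are done. Otherwise, the noise orthogonal to $F$ has no effect on $\Phi_\sigma\nu$, so we may work in $F=\mathbb R^k$, where Lemma 1 holds with the same proof. Now $\nabla T$ is positive definite and $T$ is a local diffeomorphism. Therefore $\nu=\Phi_\sigma\nu$ has a locally integrable density $f$.

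Fix a smooth $\phi$, null outside $B_R$ with $R\ge1$, and let $w(y)=(T(y)-y)/\sigma$. By Lemma 1, (2), and Taylor's formula on $B_{2R}$,

$$\Phi_\sigma\nu(\phi)=\int\phi\,p+\sigma^2\int\nabla\phi\cdot\nabla p+\mathrm O\Big(\sigma^2\int_{B_{2R}}|w|^2p\Big)+\mathrm o(\sigma^2).$$

The function $w(y)p(y)=E\{Z\,(f(y+\sigma Z)-f(y))\}$ tends to 0 in $L^1(B_{2R})$. Also, $\int_{B_{2R}}|w|^3p$ stays bounded, by Jensen's inequality. By the Cauchy–Schwarz inequality, $\int_{B_{2R}}|w|^2p\to0$. Moreover,

$$\int\phi\,p=\nu(\phi)+\frac{\sigma^2}2\,\nu(\Delta\phi)+\mathrm o(\sigma^2)\qquad\text{and}\qquad\int\nabla\phi\cdot\nabla p\to-\nu(\Delta\phi).$$

Thus $\Phi_\sigma\nu(\phi)-\nu(\phi)=-\frac{\sigma^2}2\nu(\Delta\phi)+\mathrm o(\sigma^2)$, which forces $\nu(\Delta\phi)=0$. By Weyl's lemma, $f$ is a nonnegative harmonic function on $\mathbb R^k$. Hence it is constant. □

The next lemma says that a small mass lying off a plane is mostly absorbed by $\Phi_\sigma$, at a suitable noise level. Given $\nu$ and an affine subspace $F$, write

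$$M(b,h)=\nu\{x\in B_b:\operatorname{dist}(x,F)>h\},\qquad\text{and let }K=256.$$

**Lemma 3.** *For $b\ge1$ and $0<h\le1$ there are $C,t_0>0$, depending only on $m,b,h$, with the following property. If $\nu\in\mathcal M$, $0<t\le t_0$ and $M(Kb,h/3)\le t$, then*

$$M(b,h)\le\frac{C\,t}{\sqrt{\log(1/t)}}+C\,e(\nu,Kb).$$

*Proof.* Since $\nu(B_1)\ge1>t$, the plane $F$ meets $B_2$. Choose $\sigma$ such that

$$4b\le\sigma\sqrt{\log(1/t)}\le16b\qquad\text{and}\qquad\|\Phi_\sigma\nu-\nu\|_{Kb}\le e(\nu,Kb).$$

We may assume $\sigma\le m^{-1/2}$. Testing with a Lipschitz cutoff gives

$$M(b,h)\le\int_Dp+C\,e(\nu,Kb),\qquad D=\{y:|T(y)|\le2b,\ \operatorname{dist}(T(y),F)\ge2h/3\}.$$

Let $R=64b$, so that $4R=Kb$ and $e^{-R^2/(8\sigma^2)}\le t^2$. Put $A=\{x\in B_{4R}:\operatorname{dist}(x,F)>h/3\}$ and

$$p_1(y)=\int_Ag_\sigma(y-x)\,\nu(dx),\qquad p_2(y)=\int_{|x|>4R}|x|\,g_\sigma(y-x)\,\nu(dx).$$

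Since $\operatorname{dist}(\cdot,F)$ is convex, $\frac{2h}3p\le\frac h3p+Cp_1+2p_2$ on $D$. Hence $p\le C_1\max(p_1,p_2)$ on $D$, for some constant $C_1$. By Lemma 1,

$$\int_Dp\le Ct^2+\int_{D'}p\qquad\text{where }D'=D\cap\{p\le C_1p_1\}.$$

If $|y|\le3b$, then $p(y)\ge g_\sigma(0)\,e^{-8b^2/\sigma^2}\ge g_\sigma(0)\sqrt t$, whereas $p_1(y)\le g_\sigma(0)\,t$. For small $t_0$, therefore, $D'$ does not meet $B_{3b}$, and $|T(y)-y|\ge1$ on $D'$. So $D'$ is covered by the $2m$ closed sets

$$D_v=\{y\in D':(T(y)-y)\cdot v\ge m^{-1/2}\},$$

where $\pm v$ is a coordinate vector. By (2) and the monotonicity of $T$,

$$p(y+sv)\ge p(y)\,\exp\Big(\frac{s}{2\sqrt m\,\sigma^2}\Big)\qquad\text{for }y\in D_v\text{ and }0\le s\le\sigma.$$

Let $J$ be a closed segment of length $\sigma$, parallel to $v$, which meets $D_v$. Let $y^*$ be the last point of $J\cap D_v$ in the direction $v$. Writing $p_1^*(y)=\sup_{|z-y|\le\sigma}p_1(z)$, we get

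$$\int_{J\cap D_v}p\le C\sigma^2p(y^*)\le C\sigma^2p_1(y^*)\le C\sigma\int_Jp_1^*.$$

Summing over segments and integrating over lines gives $\int_{D_v}p\le C\sigma\int p_1^*\le C\sigma\,\nu(A)\le C\sigma t$. □

We can now linearize $\Phi_\sigma$ around a flat measure. The linearized operator is smoothing, and this improves flatness on smaller balls.

**Lemma 4.** *For each integer $q\ge1$ there are $R,C,\delta_0>0$, depending only on $m$ and $q$, with the following property. Let $\nu\in\mathcal M$, let $\lambda$ be $k$-flat, let $0<\delta\le\delta_0$ and $\ell=\log(1/\delta)$. Suppose*

$$\|\nu-\lambda\|_R^*\le\delta\qquad\text{and}\qquad e(\nu,R)\le\delta\,\ell^{-q}.$$

*Then $\|\nu-\lambda\|_1\le C\delta\,\ell^N$, and there is a $k$-flat $\lambda'$ such that*

$$\|\nu-\lambda'\|^*_\kappa\le C\delta\,\big(\kappa^{k+3}\ell^N+\ell^{-q}\big)\qquad\text{for all }\kappa\in(0,1].$$

*Proof.* Let $R=8K^{2q}$, $h=2^{-15}$ and $\lambda=c\,\mathcal H^k|_F$. Testing $\nu-\lambda$ with smooth bumps shows that $F$ meets $B_2$, that $1/C\le c\le C$, and that $M(4K^{2q},3^{-2q}h)\le C\delta$. Each application of Lemma 3 gains a factor $C\ell^{-1/2}$. After $2q$ applications,

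$$M(4,h)\le C\delta\,\ell^{-q}.\tag{3}$$

Choose $\sigma$ with $1/16\le\sigma\sqrt\ell\le1/4$ and $\|\Phi_\sigma\nu-\nu\|_R\le e(\nu,R)$. Then $e^{-1/(8\sigma^2)}\le\delta^2$ and $\sigma^{-m-4}\le C\ell^N$.

*Removing the mass far from $F$.* Take a smooth $\chi$ with values in $[0,1]$ and $C^2$-norm at most $C$, equal to 1 on $B_4\cap\{\operatorname{dist}(\cdot,F)\le h\}$ and null outside $B_5\cap\{\operatorname{dist}(\cdot,F)\le2h\}$. Define

$$\tau=\chi\,(\nu-\lambda)\qquad\text{and}\qquad\tilde\nu=\lambda+\tau=(1-\chi)\lambda+\chi\nu .$$

Let $\tilde p,\tilde T$ correspond to $\tilde\nu$, and $p_\lambda$ to $\lambda$. Fix a 1-Lipschitz $\phi$, null outside $B_1$. On $\mathbb R^m\times(0,\infty)$, the map $(u,s)\mapsto s\,\phi(u/s)$ is 1-Lipschitz in $u$ and 2-Lipschitz in $s$. Hence

$$|\phi(T)\,p-\phi(\tilde T)\,\tilde p|(y)\le\int(|x|+2)\,g_\sigma(y-x)\,|\nu-\tilde\nu|(dx).$$

Here $|\nu-\tilde\nu|(B_4)\le M(4,h)$ and $|\nu-\tilde\nu|\le\nu+\lambda$. Integrate over $y\in B_2$, and use (3) and both bounds of Lemma 1 with radius 1. This yields

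$$|\nu(\phi)-\Phi_\sigma\tilde\nu(\phi)|\le C\delta\,\ell^{-q}.\tag{4}$$

*Linearization.* The posterior mean under $\lambda$ is $y_F$. Therefore

$$v(y):=(\tilde T(y)-y_F)\,\tilde p(y)=\int(x-y_F)\,g_\sigma(y-x)\,\tau(dx).$$

Since $\|\nu-\lambda\|_R^*\le\delta$, for $y\in B_{10}$ we have

$$|v(y)|+|\tilde p(y)-p_\lambda(y)|\le C\delta\,\sigma^{-4}\sup_{x\in\operatorname{supp}\chi}g_\sigma(y-x).\tag{5}$$

The integrals of $|\phi(\tilde T)|\,\tilde p$, of $|\phi(y_F)|(\tilde p+p_\lambda)$ and of $|v|$ over $\{|y|>10\}$ are all $\mathrm O(\delta^2)$. For the first, use Lemma 1. For the others, note that $\tau$ lives on $B_5$, and that $\operatorname{dist}(y,F)\ge9$ if $|y|>10$ and $y_F\in B_1$.

The right side of (5) is at most $C\delta\ell^N$. Further,

$$|\phi(\tilde T)\,\tilde p-\phi(y_F)\,p_\lambda|\le|v|+|\tilde p-p_\lambda|\qquad\text{and}\qquad\int\phi(y_F)\,p_\lambda(y)\,dy=\lambda(\phi).$$

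Together with (4), this proves $\|\nu-\lambda\|_1\le C\delta\ell^N$.

Next, if $y\in B_{10}$ and $x\in\operatorname{supp}\chi$, then $|y-x|^2\ge\operatorname{dist}(y,F)^2-48h$. Thus

$$g_\sigma(y-x)\le C\sigma^{-k}e^{24h/\sigma^2}p_\lambda(y)\le C\sigma^{-k}\delta^{-1/4}p_\lambda(y).$$

For small $\delta_0$, the right side of (5) is then at most $\delta^{2/3}p_\lambda(y)$. It follows that

$$\int_{B_{10}}|\tilde T(y)-y_F|^2\,\tilde p(y)\,dy=\int_{B_{10}}\frac{|v|^2}{\tilde p}\le C\delta^{4/3}.$$

Now let $\phi\in C^2$ be null outside $B_\kappa$ with $\|\nabla^2\phi\|_{\rm op}\le1$, so that $|\nabla\phi|\le\kappa$ and $|\phi|\le\kappa^2$. Expand $\phi(\tilde T(y))$ around $y_F$, use (4), and integrate out the directions orthogonal to $F$. Up to an error $C\delta\ell^{-q}$, the number $\nu(\phi)$ equals

$$\int\big\{\phi(y_F)\,\tilde p(y)+\nabla\phi(y_F)\cdot v(y)\big\}\,dy=\int_F\big\{(c+f_0)\,\phi+f_1\cdot\nabla\phi\big\}\,d\mathcal H^k.\tag{6}$$

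Here, with $g^F_\sigma$ the $k$-dimensional Gaussian density,

$$f_0(z)=\int g^F_\sigma(z-x_F)\,\tau(dx),\qquad f_1(z)=\int(x-z)\,g_\sigma^F(z-x_F)\,\tau(dx).$$

On $F\cap B_3$, these functions and their first two derivatives are bounded by $C\delta\sigma^{-k-4}\le C\delta\ell^N$.

*The new flat measure.* Let $z_0$ be the point of $F$ nearest to 0, let $c'=c+f_0(z_0)$, and let $L$ be the first order Taylor polynomial of $f_1$ at $z_0$. Since $F\cap B_\kappa\subset B(z_0,\kappa)$, replacing $c+f_0$ by $c'$ and $f_1$ by $L$ changes (6) by at most $C\delta\ell^N\kappa^{k+3}$.

Define $\lambda'$ as the image of $c'\mathcal H^k|_F$ under $z\mapsto z+L(z)/c'$. For small $\delta_0$, we have $c'>0$ and this affine map is injective, so $\lambda'$ is $k$-flat. By Taylor's formula,

$$\lambda'(\phi)=\int_F\{c'\phi+L\cdot\nabla\phi\}\,d\mathcal H^k+\mathrm O(\delta^2\ell^{2N}).$$

Adding the three errors gives the second assertion. □

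**Theorem 5.** *Let $\nu$ be a nonzero finite measure on $\mathbb R^m$ with compact support. For $j\ge0$, fix $\sigma_j\in[2^{-j-1},2^{-j}]$ and put $\varepsilon_j=2^j\,\mathcal W(\Phi_{\sigma_j}\nu,\nu)$.*

*(a) If $\nu$ is rectifiable, then $\mathcal W(\Phi_\sigma\nu,\nu)=\mathrm o(\sigma)$ as $\sigma\to0$.*

*(b) If $\sum_j\varepsilon_j<\infty$, then $\nu$ is rectifiable.*

*(c) If $\varepsilon_j=\mathrm O(2^{-\gamma j})$ and $0<\beta<\gamma\le1$, then $\nu$ is $C^{1,\beta}$-rectifiable.*

*Proof.* We may take $\nu$ to be a probability.

(a) Let $\theta\sim\nu$ be independent of $Z$, and let $\hat\theta=T(\theta+\sigma Z)$. Let $\theta'$ be drawn from the conditional law of $\theta$ given $\theta+\sigma Z/\sqrt2$. Then $\hat\theta\sim\Phi_\sigma\nu$ and $\theta'\sim\nu$. The variables $\xi=(\hat\theta-\theta)/\sigma$ and $\xi'=(\theta'-\theta)/\sigma$ have second moments at most $m$, and

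$$\sigma^{-1}\mathcal W(\Phi_\sigma\nu,\nu)\le\int\mathcal W\big(\mathcal L(\xi\mid\theta=x),\,\mathcal L(\xi'\mid\theta=x)\big)\,\nu(dx).$$

By rectifiability and differentiation of measures, for $\nu$-almost all $x$ there is a linear subspace $F$, of dimension $k$ say, such that $r^{-k}\nu(B(x,r))$ has a positive finite limit and $\nu_{x,\sigma}\to c\,\mathcal H^k|_F$. In particular, the $\nu_{x,\sigma}$ have uniformly polynomial growth, so the rescaled posteriors converge. Given $\theta=x$, it follows that $\xi\to Z_F$ and that $\xi'$ converges in law to $(Z_F+Z'_F)/\sqrt2$, with $Z'$ an independent copy of $Z$.

These two limits have the same law. Projecting $\xi$ and $\xi'$ on $B_R$ changes the above integral by at most $2m/R$. After projection, the integral tends to 0 by dominated convergence. Letting $R\to\infty$ proves (a).

Parts (b) and (c) take five steps. Put $r_j=2^{-j}$ for $j\in\mathbb Z$, and consider only points $x$ in the support of $\nu$.

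*Step 1: local errors.* Take an optimal coupling of $\nu$ and $\Phi_{\sigma_j}\nu$, weight it by $|x-y|$, and let $\zeta_j$ be the sum of the two marginals of the result. Then $\zeta_j$ has mass $2r_j\varepsilon_j$, and $|\Phi_{\sigma_j}\nu(\phi)-\nu(\phi)|\le\zeta_j\{\phi\ne0\}$ for 1-Lipschitz $\phi$. Let $\tau_j=2^j\sum_{i\ge j}\zeta_i$. Then $\sum_j\tau_j(\mathbb R^m)<\infty$ and, by scaling,

$$e(\nu_{x,r_j},R)\le\frac{\tau_j(B(x,Rr_j))}{\nu(B(x,r_j))}\le(2R)^Ne_j(x)\qquad\text{for }R\ge1,\tag{7}$$

where

$$e_j(x)=\sum_{l\ge0}2^{-Nl}\,\frac{\tau_j(B(x,2^lr_j))}{\nu(B(x,r_j))}.$$

A ball of radius $2^lr_j$ is covered by $C2^{ml}$ sets of diameter at most $r_j$. On each such set, the $\nu$-integral of $1/\nu(B(x,r_j))$ is at most 1. By Fubini's theorem, $\int e_j\,d\nu\le C\tau_j(\mathbb R^m)$. Hence

$$\sum_je_j(x)<\infty\qquad\text{for }\nu\text{-almost all }x.\tag{8}$$

In case (c), the same argument gives $e_j(x)=\mathrm O(2^{-\gamma'j})$ a.e. for each $\gamma'<\gamma$.

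*Step 2: many scales are regular.* Let $w_j(x)=2^{Nj}\nu(B(x,r_j))$. Call $j$ *regular for $x$* if $w_j(x)\ge w_i(x)$ for all integers $i\le j$. In that case $\nu_{x,r_j}\in\mathcal M$.

Covering the support by $C_\nu2^{mj}$ sets of diameter at most $r_j$ gives $\nu\{w_j\le2^{j/2}\}\le C_\nu2^{-j/2}$. So, for almost all $x$, we have $w_j(x)>2^{j/2}$ eventually. The running maximum $\max_{i\le j}w_i(x)$ increases only at regular $j$, and then by a factor at most $2^N$. Therefore, for almost all $x$, the regular $j\ge0$ have lower density at least $1/(2N)$.

*Step 3: for almost all $x$, all large $j$ are regular.* Let $D_J$ be the set of those $x$ for which $J$ is regular but some $j>J$ is not. A point with infinitely many irregular $j\ge0$ belongs to $D_J$ for each of its regular $J$. By Step 2 and Fatou's lemma, applied to the averages of the $1_{D_J}$, it is enough to prove $\nu(D_J)\to0$.

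Fix $h\in(0,1/6)$, depending only on $m$, such that $(1/4-9h^2)^{m/2}>2^{-N}$. If a flat measure gives mass at least 1 to $B_1$ and at most $2^{-N}$ to the interior of $B_{1/2}$, its plane is then at distance at least $3h$ from 0.

Fix small $t,\eta>0$. For $j\ge J$, let $D_{J,j}$ be the set of those $x$ for which $J,\dots,j$ are regular, $j+1$ is not, and $e_j(x)\le\eta$. For such $x$, we have $\nu_{x,r_j}\in\mathcal M$ and $\nu_{x,r_j}(B_{1/2})<2^{-N}$. Take $\eta=\eta(t)$ small enough. By (7), Lemma 2 and the compactness of $\mathcal M$, there is then a plane $F=F_{x,j}$ such that, for the measure $\nu_{x,r_j}$,

$$\operatorname{dist}(0,F)\ge3h\qquad\text{and}\qquad M(2K,h/6)\le t.\tag{9}$$

In particular, $\nu_{x,r_j}(B_h)\le M(1,h)$. Let $A_{x,j}=x+r_j\{z\in B_K:\operatorname{dist}(z,F)>h/3\}$. Apply Lemma 3 with $b=1$ and with $M(K,h/3)$ in place of $t$, passing to the limit if this number is 0. By (7),

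$$\nu(B(x,hr_j))\le\frac{C\,\nu(A_{x,j})}{\sqrt{\log(1/t)}}+C\,\tau_j(B(x,Kr_j)).$$

Sum over $x$ in a maximal $hr_j$-separated subset of $D_{J,j}$, and let $A_j$ be the union of the corresponding sets $A_{x,j}$. The balls $B(x,hr_j)$ cover $D_{J,j}$, and the balls $B(x,Kr_j)$ have bounded overlap. Hence

$$\nu(D_{J,j})\le\frac{C\,\nu(A_j)}{\sqrt{\log(1/t)}}+C\,\tau_j(\mathbb R^m).\tag{10}$$

We claim that the sets $A_j$, $j\ge J$, also have bounded overlap. Fix $l$ with $2^{-l}\le h/12$, and suppose $z\in A_{x,j}\cap A_{x',j'}$ with $Kr_{j'}\le r_{j+l}$. Then $B(x',r_{j+l})\subset B(z,hr_j/6)$, and (9) gives

$$\nu(B(x',r_{j+l}))\le t\,\nu(B(x,r_j)).$$

But $j+l$ is regular for $x'$, and $B(x,r_j)\subset B(x',(K+2)r_j)$. So $\nu(B(x,r_j))\le C\,\nu(B(x',r_{j+l}))$. For small $t$ this is a contradiction, which proves the claim.

Summing (10) over $j\ge J$, we obtain

$$\nu(D_J)\le\frac C{\sqrt{\log(1/t)}}+C\sum_{j\ge J}\tau_j(\mathbb R^m)+\nu\Big\{\sup_{j\ge J}e_j>\eta\Big\}.$$

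Let $J\to\infty$, using (8), and then $t\to0$.

*Step 4: the local dimension.* Fix $x$ satisfying the conclusions of Steps 1 and 3, and write $\nu_j=\nu_{x,r_j}$ and $s_j=\nu_j(B_{1/2})$. For large $j$ we have $s_j\ge2^{-N}$, so $\nu$ is doubling at $x$. By Lemma 2, each limit point of $(\nu_j)$ is flat. By doubling, its plane contains 0.

Consequently, if $\nu_j\to\lambda$ along a subsequence, then $\nu_{j+1}\to\lambda$ along the same subsequence. Thus $s_{j+1}-s_j\to0$, and the limit points of $(s_j)$ lie in $\{1,2^{-1},\dots,2^{-m}\}$. It follows that $s_j\to2^{-k}$ for some integer $k=k(x)$, and all limit points of $(\nu_j)$ are $k$-flat.

The set $\{k=0\}$ is countable. Indeed, suppose two points both satisfy $s_i\ge0.9$ for all $i\ge J$, and their distance lies in $(r_{j+2},r_{j+1}]$ for some $j\ge J$. The balls of radius $r_{j+3}$ around them are disjoint, and each carries a fraction at least $0.9^3>1/2$ of the mass of their union. This is impossible, so for each $J$ such points form a finite set. The restriction of $\nu$ to $\{k=0\}$ is therefore rectifiable.

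*Step 5: iteration.* Let $k=k(x)\ge1$. Fix $\eta\in(0,1/4)$ and an integer $q\ge(m+3)(N+1)/\eta$, and take $R$ from Lemma 4. Constants may now depend on $\eta$. By Step 4,

$$\delta_j:=\inf\{\|\nu_j-\lambda\|_R^*:\lambda\text{ is }k\text{-flat}\}\to0,$$

and $\nu_j(B_{2^{-i}})\ge2^{-(k+\eta)i}$ for all large $j$ and all $i\ge0$. For small $\delta$, let $\ell=\log(1/\delta)$, and let $i(\delta)$ be the least integer $i$ with $2^{\eta i}\ge\ell^{N+1}$.

Suppose $j$ is large, $\delta$ is small, $\delta_j<\delta$ and $e_j(x)\le\delta^{1+\eta}$. By (7), Lemma 4 applies to $\nu_j$. Put $i=i(\delta)$ and $\kappa=R2^{-i}$, and note that $\ell^{-q}\le C2^{-(k+3)i}$. After rescaling,

$$\delta_{j+i}\le\frac{4^i\,\|\nu_j-\lambda'\|_\kappa^*}{\nu_j(B_{2^{-i}})}\le C\,2^{-(1-\eta)i}\,\ell^N\delta<2^{-(1-2\eta)i}\,\delta.\tag{11}$$

Since $2^i$ is bounded by a power of $\ell$, the first assertion of Lemma 4 also gives

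$$\alpha_k(x,r)\le\delta\,\ell^{C}\qquad\text{for }r_{j+i}\le r\le r_j.\tag{12}$$

Choose $t_0$ small, and then $j_0$ large, with $\delta_{j_0}<t_0$ and $e_j(x)\le t_0^{1+\eta}$ for $j\ge j_0$. Define recursively

$$j_{s+1}=j_s+i(t_s),\qquad t_{s+1}=\max\Big\{2^{-(1-2\eta)\,i(t_s)}\,t_s,\ \ e_{j_{s+1}}(x)^{1/(1+\eta)}\Big\}.$$

By (11) and induction, $t_s\le t_0$, and (11)–(12) hold for every pair $(j,\delta)=(j_s,t_s)$. Also $t_{s+1}^{1+\eta}\le\frac12t_s^{1+\eta}+e_{j_{s+1}}(x)$, so $\sum_st_s^{1+\eta}<\infty$ by (8). Therefore

$$\int_0^{r_{j_0}}\alpha_k(x,r)^2\,\frac{dr}r\le\sum_st_s^2\,\big(\log(1/t_s)\big)^C<\infty.$$

Since $\alpha_k\le1$, criterion (R1) applies to each set $\{x:k(x)=k\}$. This proves (b).

In case (c), fix $\beta<\beta'<\gamma'<\gamma$, and take $\eta$ such that $\beta'\le\min\{1-2\eta,\ \gamma'/(1+\eta)\}$. The recursion shows that $2^{\beta'j_s}t_s$ is bounded in $s$. For $r_{j_{s+1}}\le r\le r_{j_s}$, (12) then gives

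$$r^{-\beta}\alpha_k(x,r)\le2^{\beta j_s}\,t_s\big(\log(1/t_s)\big)^C=\mathrm O\Big(t_s^{1-\beta/\beta'}\big(\log(1/t_s)\big)^C\Big)=\mathrm O(1).$$

There is nothing to prove for $k=0$ or $k=m$. For the other $k$, by (R1), $\nu$-almost all of $\{x:k(x)=k\}$ is covered by countably many subsets $A$ on which $\nu\ge c_A\mathcal H^k$, with $c_A>0$. Test the definition of $\alpha_k(x,2r)$ with a cutoff times the distance to the approximating plane, which meets the ball by doubling. The infimum in (R2) is then at most $Cc_A^{-1}\,r\,\nu(B(x,2r))\,\alpha_k(x,2r)$. Since $\nu(B(x,2r))=\mathrm O(r^k)$ for $\mathcal H^k$-almost all $x$, criterion (R2) proves (c). □

## 4. $a_n$ versus $\mu$

To pass from $X$ to the Gaussian model, we use the square root map and a uniform perturbation of the counts. This device is standard in the comparison of experiments; see [5].

For $x\in I$, let $x_0=1-\sum_{i=1}^dx_i$ and

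$$H(x)=2\,(\sqrt{x_0},\dots,\sqrt{x_d})\in\mathbb R^m.$$

Fix a smooth $\chi:\mathbb R^d\to[0,1]$, with compact support in $I^\circ$ and $\pi(\chi)>0$. Let $\nu$ be the image of the measure $\chi\pi$ under $H$. Let $\tilde H:\mathbb R^d\to\mathbb R^m$ be smooth, compactly supported, and equal to $H$ near the support of $\chi$.

**Lemma 6.** *Let $\psi$ be 1-Lipschitz on $\mathbb R^m$, $\phi=\psi\circ\tilde H$, $n\ge2$ and $\sigma=n^{-1/2}$. Then*

$$\Big|E\big\{\chi(V)\,(\phi(V)-\phi(W_n))\big\}-\big(\nu(\psi)-\Phi_\sigma\nu(\psi)\big)\Big|\le C\,\frac{(\log n)^3}n,$$

*where $C$ does not depend on $n$ or $\psi$.*

*Proof.* We may assume $n$ large. Let $P'$ be the finite measure $\chi(V)\,P$, and let $\hat H_n=E'(H(V)\mid\mathcal G_n)$, which is a function of $\overline X_n$. Then

$$E(\chi(V)\mid\mathcal G_n)\,\big(\hat H_n-\tilde H(W_n)\big)=E\big\{\chi(V)\,(\tilde H(V)-\tilde H(W_n))\mid\mathcal G_n\big\}.$$

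Expand the function of $V$ on the right around $W_n$. The constant term is 0, and the linear term has conditional mean 0. Hence

$$E'|\hat H_n-\tilde H(W_n)|\le C\,E|V-W_n|^2\le C/n.\tag{13}$$

The map $G(x,u)=(1+u/2)H(x)$ is a diffeomorphism of $I^\circ\times(-2,\infty)$ onto $(0,\infty)^m$. Extend it to a Borel bijection of $\mathbb R^m$. Let $U$ be uniform on $[-\frac12,\frac12)^d$ and $Z_0$ a real standard normal variable, with $U,Z_0,Z,X$ independent. Define

$$Y=G\big(\overline X_n+U/n,\ \sigma Z_0\big).$$

Since $Y$ carries the same information as $(\overline X_n,U,Z_0)$, we have $E'(H(V)\mid Y)=\hat H_n$. Write this variable as $\hat T(Y)$.

Condition on $V=x\in\operatorname{supp}\chi$, and let $\Gamma=(\operatorname{diag}(x)-xx^\top)\oplus1$. By Stirling's formula, on balls of radius $\mathrm O(\log n)$ around 0, the density of $\big(\sqrt n(\overline X_n+U/n-x),\,Z_0\big)$ equals the $\mathcal N(0,\Gamma)$ density times $1+\mathrm O(\sigma\log^3n)$, uniformly in $x$. With $\sqrt x=(\sqrt{x_0},\dots,\sqrt{x_d})$, the differential $J$ of $G$ at $(x,0)$ satisfies

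$$J\,\Gamma\,J^\top=\big(\mathrm{Id}-\sqrt x\sqrt x^\top\big)+\sqrt x\sqrt x^\top=\mathrm{Id}.$$

By a change of variables, the conditional density of $Y$ on $B(H(x),\sigma\log n)$ is

$$\big(1+\mathrm O(\sigma\log^3n)\big)\,g_\sigma(y-H(x)).$$

By Hoeffding's inequality and the Gaussian tail bound, both $Y$ and $H(x)+\sigma Z$ fall outside this ball with probability $\mathrm O(1/n)$.

Let $Q$ and $Q'$ be the images of $P'$ under $(H(V),Y)$ and $(H(V),H(V)+\sigma Z)$. We have shown that $|Q-Q'|$ is at most $C\sigma(\log n)^3\,Q'$ plus a measure of mass $\mathrm O(1/n)$. The function $|z-T(y)|$ is bounded for $z\in\operatorname{supp}\nu$, and its $Q'$-integral is at most $\sigma\sqrt m$. Thus

$$\Lambda:=\int|z-T(y)|\ |Q-Q'|(dz,dy)\le C(\log n)^3/n.$$

Let $u(y)$ be a unit vector in the direction of $\hat T(y)-T(y)$. Since $\hat T(y)$ and $T(y)$ are the conditional means of $z$ under $Q$ and $Q'$,

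$$\int|\hat T-T|\,dQ=\int u(y)\cdot(z-T(y))\,d(Q-Q')\le\Lambda .$$

Consequently $\int\{\psi(z)-\psi(\hat T(y))\}\,dQ$ differs by at most $2\Lambda$ from

$$\int\{\psi(z)-\psi(T(y))\}\,dQ'=\nu(\psi)-\Phi_\sigma\nu(\psi).$$

Combining this with (13) completes the proof. □

Here is the main result.

**Theorem 7.** *Let $X$ be exchangeable, with values in $S=\{0,\dots,d\}$, and assume (1).*

*(a) If the prior $\pi$ is rectifiable, then $\sqrt n\,\rho_n\to0$.*

*(b) If $\sum_n\rho_n/\sqrt n<\infty$, then $\pi$ is rectifiable.*

*(c) If $\rho_n=\mathrm O(n^{-(1+\gamma)/2})$ and $0<\beta<\gamma\le1$, then $\pi$ is $C^{1,\beta}$-rectifiable.*

*Without (1), parts (b) and (c) hold for the restriction of $\pi$ to $I^\circ$.*

*Proof.* First, $\nu$ is rectifiable, or $C^{1,\beta}$-rectifiable, if and only if $\chi\pi$ is. Indeed, the diffeomorphism $G$ maps $\chi\pi\times\delta_0$ to $\nu$. Moreover, a $k$-dimensional $C^1$ manifold in $\mathbb R^m$ is tangent to $\mathbb R^d\times\{0\}$ at $\mathcal H^k$-almost all points of their intersection. Near such a point, it projects diffeomorphically onto a manifold of the same class in $\mathbb R^d$.

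(a) Let $\phi_0$ be 1-Lipschitz on $\mathbb R^d$. The function $\psi(z)=\phi_0(z_1^2/4,\dots,z_d^2/4)$ is 1-Lipschitz on $[0,2]^m$; extend it to $\mathbb R^m$ with the same constant. Then $\phi=\psi\circ\tilde H$ agrees with $\phi_0$ near $\operatorname{supp}\chi$, so that $\chi(V)\,|\phi(W_n)-\phi_0(W_n)|\le C|V-W_n|^2$. Also,

$$E\{(1-\chi(V))\,|V-W_n|\}\le\sqrt{\pi(1-\chi)/n}.$$

By Lemma 6 and Theorem 5(a), $\limsup_n\sqrt n\,\rho_n\le\sqrt{\pi(1-\chi)}$. By (1), the right side can be made arbitrarily small.

(b), (c) Let $\psi$ be 1-Lipschitz with $\psi(0)=0$, and $\phi=\psi\circ\tilde H$. The expectation in Lemma 6 equals

$$E\{(\chi\phi)(V)\}-E\{(\chi\phi)(W_n)\}-E\big\{(\chi(V)-\chi(W_n))\,\phi(W_n)\big\}.$$

The first difference is $\mathrm O(\rho_n)$. The last term is $\mathrm O(1/n)$, by the expansion used for (13). Both bounds are uniform in $\psi$. Hence

$$\mathcal W\big(\Phi_{1/\sqrt n}\,\nu,\ \nu\big)\le C\Big(\rho_n+\frac{(\log n)^3}n\Big)\qquad\text{for }n\ge2.$$

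Let $n_j$ minimize $\rho_n$ over $4^j\le n<4^{j+1}$, and let $\sigma_j=n_j^{-1/2}$. Then

$$2^j\rho_{n_j}\le\sum_{4^j\le n<4^{j+1}}\frac{\rho_n}{\sqrt n}.$$

So $\sum_j\varepsilon_j<\infty$ in case (b), while $\varepsilon_j=\mathrm O(2^{-\gamma'j})$ for all $\gamma'<\gamma$ in case (c). By Theorem 5, $\chi\pi$ has the asserted property. Finally, let $\chi$ run through a partition of unity on $I^\circ$. □

When $d=1$, the boundary of $I$ consists of two points, so (1) can be dropped in part (b). Thus, for exchangeable indicators, any singular continuous part of the prior, however small, forces $\sum_n\rho_n/\sqrt n=\infty$.

The next example shows that manifolds of intermediate dimension do occur, even at rate $1/n$. It also shows that $\rho_n$ cannot be studied through the triangle inequality alone.

**Example 8.** Let $d=2$, let $\theta$ be uniform on $[0,1]$, and let $V=c(\theta)$, where $c(t)=(2t(1-t),\,t^2)$ is the Hardy–Weinberg curve. Given $\theta$, each $X_i$ is binomial with parameters 2 and $\theta$. So $\Sigma_n=\sum_{i\le n}X_i$ is uniform on $\{0,\dots,2n\}$, and the posterior of $\theta$ has mean $\hat\theta_n=(\Sigma_n+1)/(2n+2)$ and variance at most $1/n$. Hence $W_n=c(\hat\theta_n)+\mathrm O(1/n)$ and $\mathcal W(\mathcal L(\hat\theta_n),\mathcal L(\theta))=\mathrm O(1/n)$. Therefore $\rho_n=\mathrm O(1/n)$.

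On the other hand, let $\phi$ be the distance from the curve. Then $\phi(V)=0$, while $\liminf_n\sqrt n\,E\{\phi(\overline X_n)\}>0$ by the central limit theorem and Fatou's lemma. So $\rho[\mathcal L(\mu_n),\mathcal L(\mu)]$ and $\rho[\mathcal L(\mu_n),\mathcal L(a_n)]$ both have exact order $n^{-1/2}$.

It remains to show that the series condition in Theorem 7(b) is sharp.

**Theorem 9.** *Let $(u_n)$ be positive and nonincreasing, with $n^{1/4}u_n$ eventually nondecreasing and $\sum_nu_n/n=\infty$. For every $d\ge1$, there is a prior which satisfies (1), is singular with respect to every rectifiable measure, and has $\rho_n=\mathrm O(u_n/\sqrt n)$.*

*Proof.* Suppose first $d=1$. Put $\eta_j=u_{4^j}$, so that $\sum_j\eta_j=\infty$. We construct probability densities $f_0=1,f_1,f_2,\dots$ on $[0,1]$, with $f_j$ constant on the dyadic intervals of length $2^{-j}$. To get $f_j$ from $f_{j-1}$, select some dyadic intervals of length $2^{1-j}$, of total mass at most $\eta_j$, and move the mass of each onto its left half. Thus $\int|f_j-f_{j-1}|\le\eta_j$.

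The selection proceeds in rounds. Round $s\ge0$ starts from a density equal to $2^s$ on a set $A_s$ of length $2^{-s}$. At each step $j$ of the round, among the intervals where the density is still $2^s$, select as many as the constraint allows. Unless all of them are selected, the selected mass exceeds $\eta_j-2^{s+1-j}$. Since $\sum_j\eta_j=\infty$, the round ends after finitely many steps. We then make one step with no selection and start the next round.

The mass of a dyadic interval of length $2^{-j}$ does not change after step $j$, so $f_j(t)\,dt$ converges weakly to a probability $\pi$. The largest of these masses is nonincreasing in $j$, and it is halved at each step with no selection. Hence $\pi$ has no atoms, and in particular (1) holds. Also, $\pi$ is carried by the Lebesgue null set $\bigcap_s\overline{A_s}$.

Take $\pi$ as the prior, and let $E_t$ denote expectation for i.i.d. indicators with mean $t$. Fix a 1-Lipschitz $\phi$, and let $g(\overline X_n)$ be the sign of $\overline X_n-W_n$. Then

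$$E\{\phi(W_n)\}-E\{\phi(V)\}\le E|\overline X_n-W_n|+E\{\phi(\overline X_n)\}-E\{\phi(V)\}=\pi(\psi_1+\psi_2),$$

where

$$\psi_1(t)=E_t\{g(\overline X_n)(\overline X_n-t)\}\qquad\text{and}\qquad\psi_2(t)=E_t\{\phi(\overline X_n)\}-\phi(t).$$

Both functions are 2-Lipschitz, and their integrals over any interval $J$ are bounded in absolute value by $C/n$. For $\psi_1$, this follows from

$$\psi_1'(t)=E_t\Big\{g(\overline X_n)\Big(\frac{n(\overline X_n-t)^2}{t(1-t)}-1\Big)\Big\},\qquad\psi_1(t)=\frac{t(1-t)}n\,\frac d{dt}E_t\{g(\overline X_n)\},$$

and an integration by parts. For $\psi_2$, recall that Bernstein polynomials preserve Lipschitz constants. Further, [3, Theorem 1], applied to the uniform prior on $J$, gives $|\int_J\psi_2|\le(|J|+1/4)/(n+1)$.

Now $f_j-f_{j-1}$ is constant on dyadic intervals of length $2^{-j}$ and has mean 0 on those of length $2^{1-j}$. Therefore

$$\rho_n\le\frac Cn+C\sum_{j\ge1}\eta_j\,\min\Big\{\frac{2^j}n,\ 2^{-j}\Big\}.$$

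Let $4^{l-1}<n\le4^l$. The assumptions on $(u_n)$ give $\eta_j\le\eta_l$ for $j\ge l$, and $\eta_j=\mathrm O(2^{(l-j)/2}\eta_l)$ uniformly for $0\le j\le l$. Hence $\rho_n=\mathrm O(\eta_l/\sqrt n)=\mathrm O(u_n/\sqrt n)$.

For general $d$, take $V=(\theta/d,\dots,\theta/d)$ with $\theta\sim\pi$. The posterior of $\theta$ depends only on the indicators $1_{\{X_i\ne0\}}$, so the same bound on $\rho_n$ holds. The law of $V$ has no atoms and is carried by an $\mathcal H^1$-null set. It is therefore singular with respect to every rectifiable measure. □

Taking $u_n=1/\log(n+1)$ shows that the converse of Theorem 7(a) is false. Together with Theorem 7(b), it also shows that, under (1), the rate $n^{-1/2}(\log n)^{-c}$ forces a rectifiable prior exactly when $c>1$. We do not know whether Theorem 7(b) extends to the mass that a prior may put on the boundary of $I$ when $d\ge2$.
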